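# Equitable Transport and Maximum Mean Discrepancy: A Sharp $\sqrt{\log n}$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equitable and optimal transport (EOT) divides a transport task among agents with different costs. It is known to recover the Dudley and Hölder integral probability metrics. We determine how closely it can imitate a maximum mean discrepancy (MMD). For the Green kernel of any connected weighted graph on $n$ points, we construct $O(n\log n)$ metric costs whose EOT is within a factor $O(\sqrt{\log n})$ of the MMD, for all pairs of probability measures. A single Wasserstein-1 distance is always off by a factor $\Omega(\sqrt n)$. We prove that $\sqrt{\log n}$ is optimal: for the $H^{-1}$ norm on a grid of dimension at least two, no family of costs does better, however many agents it has. In dimension one, where the MMD is the energy distance, a constant factor is possible. Conversely, every MMD that is close to an EOT is close to the MMD of a Green kernel.

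## 1 Introduction

Probability measures are commonly compared by transport distances or by kernel distances. The Wasserstein-1 distance and the maximum mean discrepancy [4] are both integral probability metrics (IPMs), but their geometries differ greatly. On $n$ points, every Wasserstein-1 norm contains an isometric copy of $\ell_1^{\lfloor n/2\rfloor}$ [11], whereas an MMD is Euclidean. The two therefore cannot agree within a factor smaller than $\sqrt{\lfloor n/2\rfloor}$.

Scetbon, Meunier, Atif and Cuturi [1] introduced EOT, in which $N$ agents share the transport and the largest individual cost is minimized. They showed that two agents give exactly the Dudley metric and its Hölder analogues [1, Proposition 4]. Each of these metrics is still within a factor 2 of an ordinary transport distance. We ask how much further the link with IPMs extends when both the costs and the number of agents are free.

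One might try to represent a Sobolev IPM on a graph by giving each agent its own edge lengths. The difficulty is that EOT has no relays. One agent must carry a unit of mass all the way from its source to its destination, so the costs must anticipate every pair of measures at every scale. We find the price of this restriction.

**Contributions.**

- In Section 3, we put the comparison between EOT and an IPM in dual form, and we characterize the metric costs for which EOT is exactly an IPM.
- In Section 4, we prove the main results. The discrete $H^{-1}$ norm in dimension $d\ge2$ has distortion $\Omega(\sqrt{\log n})$ from every EOT. A construction based on random walks attains this bound on every weighted graph.
- In Section 5, we treat the line and general kernels. We show that the number of agents in our construction is optimal up to logarithms, and that Green kernels are essentially the only kernels that EOT can approximate.

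## 2 Related Work

**Equitable transport.** The model and its strong duality are due to [1]. Algorithms are studied in [2, 3]. Schmitzer and Wirth [7] classify a different extension of the Wasserstein-1 distance, in which mass can be created and destroyed. We know of no earlier bound on the approximation of an MMD by transport with many agents.

**Transport and kernel distances.** Sinkhorn divergences tend to an MMD as the regularization grows [8]. Peyre [9] compares $W_2$ with the $H^{-1}$ norm under bounds on the densities. Vayer and Gribonval [10] control Wasserstein distances by kernel norms on restricted sets of measures. Our comparisons are two-sided, use no regularization, and hold for all measures on the ground set. The kernels that we treat are standard on graphs [5], and their MMDs are discrete versions of the Sobolev IPM [6].

**Tools.** We use the forward–backward martingale decomposition of Lyons and Zheng [12], in a discrete form close to that of [13], and the play operator from the theory of hysteresis [14]. Writing a Euclidean norm as an expected weighted maximum is a classical use of max-stability [15]. The costs used on the line come from the sharp maximal function in Shvartsman's trace theorem [16]. To reduce the number of agents we use the Vapnik–Chervonenkis inequality [17] and compression by the perceptron [18, 19].

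## 3 Equitable Transport and Integral Probability Metrics

**Notations.** Let $\mathcal X$ be a set of $n\ge2$ points, and let $\mu,\nu$ be probability measures on it. For real costs $\mathbf c=(c_i)_{i\le N}$ on $\mathcal X\times\mathcal X$,
$$\mathrm{EOT}_{\mathbf c}(\mu,\nu):=\min_{\gamma_1,\dots,\gamma_N}\ \max_i\ \langle c_i,\gamma_i\rangle ,$$
where the $\gamma_i$ are nonnegative matrices whose sum has marginals $\mu$ and $\nu$.

A *test norm* is a seminorm $\|\cdot\|$ on $\mathbb R^{\mathcal X}$ that vanishes exactly on the constants. It defines
$$\mathrm{IPM}(\mu,\nu):=\max_{\|h\|\le1}\langle h,\mu-\nu\rangle .$$
The MMDs that separate probability measures on $\mathcal X$ are the IPMs of the *Euclidean* test norms, those given by an inner product modulo constants.

For functions $f\le g$, and for a nonnegative function $a$ on ordered pairs of distinct points, put
$$\|f,g\|:=\min\{\|h\|: f\le h\le g\},\qquad \rho_a(f,g):=\max_{x\ne y}\,a(x,y)\,(f(x)-g(y))_+ .$$
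We write $\rho_a(h):=\rho_a(h,h)$. For a metric $d$, the number $\rho_{1/d}(h)$ is the Lipschitz constant of $h$.

### 3.1 Distortion and Its Dual Formulation

**Definition 1 (Distortion).** For a test norm, $D_N$ is the infimum of all $K\ge1$ for which some family of $N$ real costs satisfies
$$\tfrac1K\,\mathrm{IPM}(\mu,\nu)\le \mathrm{EOT}_{\mathbf c}(\mu,\nu)\le \mathrm{IPM}(\mu,\nu)\qquad\text{for all }\mu,\nu. \tag{1}$$
We set $D:=\inf_N D_N$.

Costs can be rescaled, so the normalization in (1) loses nothing. We do not assume that they are positive, symmetric or metric. The next proposition is proved in Appendix A.2.

**Proposition 1 (Dual form of the distortion).** *If (1) holds, then $c_i(x,y)>0$ for all $i$ and $x\ne y$, and $\min_i c_i(x,x)=0$ for all $x$. For costs with these two properties, (1) is equivalent to*
$$\|f,g\|\le\sum_i\rho_{1/c_i}(f,g)\ \ \text{for all } f\le g,\qquad\quad \sum_i\rho_{1/c_i}(h)\le K\|h\|\ \ \text{for all }h. \tag{2}$$

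The first inequality is needed for all pairs $f\le g$, and not only for $f=g$. This is how the absence of relays appears in the dual.

### 3.2 Exact Representation

For metric costs, a condition on three points decides whether EOT is an IPM. The proof is in Appendix A.3.

**Proposition 2 (When EOT is an IPM).** *Let $\mathbf c=(d_1,\dots,d_N)$ be metrics on $\mathcal X$. The following conditions are equivalent.*

1. *$\mathrm{EOT}_{\mathbf c}$ satisfies the triangle inequality.*
2. *$\mathrm{EOT}_{\mathbf c}$ is the IPM of the test norm $\sum_i\rho_{1/d_i}(h)$.*
3. *For all $i,j$ and all distinct $x,y,z$, we have $\dfrac{d_i(x,y)}{d_i(x,z)}+\dfrac{d_j(y,z)}{d_j(x,z)}\ge1$.*

Condition 3 holds when all the $d_i$ are concave nondecreasing functions of one metric. This covers the Dudley and Hölder cases of [1]. From now on we do not impose it.

## 4 Green Kernels

Let $w$ be symmetric nonnegative edge weights that define a connected graph on $\mathcal X$, without loops. Put
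$$\Delta h(x):=\sum_y w(x,y)(h(x)-h(y)),\qquad \|h\|_w^2:=\langle h,\Delta h\rangle=\sum_{\{x,y\}}w(x,y)(h(x)-h(y))^2 .$$
The IPM of $\|\cdot\|_w$ is $\langle\mu-\nu,\Delta^{\dagger}(\mu-\nu)\rangle^{1/2}$, the MMD of the *Green kernel* $\Delta^\dagger$. On the grid $\{0,\dots,L-1\}^d$, with unit weights between nearest neighbours, it is the discrete $H^{-1}$ norm of $\mu-\nu$.

### 4.1 Lower Bound

**Theorem 1 (Lower bound for any number of agents).** *For every $d\ge2$ there is $\epsilon_d>0$ such that the $d$-dimensional grid with $n=L^d$ points satisfies*
$$D\ge\epsilon_d\sqrt{\log n}.$$

The proof, in Appendix A.4, tests (2) on two interlaced random lattices. Their spacing takes about $\log n$ values, while the conductance between them keeps the same order. An agent that connects the two lattices cheaply must serve a cluster of points whose size matches the spacing. One cluster is efficient for only a bounded number of spacings. Together the agents must therefore serve too many points, and a sum of isolated spikes detects the excess.

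### 4.2 A Matching Construction

**Theorem 2 (Upper bound for every graph).** *There is an absolute constant $C$ such that, for every connected weighted graph on $n$ points and every $N\ge Cn\log n$,*
$$D_N\le C\sqrt{\log n}.$$
*The costs can be chosen to be metrics.*

The bound does not depend on the range of the weights. By Theorems 1 and 2, grids of any fixed dimension $d\ge2$ have distortion $\Theta(\sqrt{\log n})$, and this is also the worst case over all Green kernels.

Theorem 2 follows from two propositions. For $Z\subset\mathcal X$, let
$$\operatorname{osc}_Z(f,g):=\max_{x,y\in Z}(f(x)-g(y))_+,\qquad \operatorname{osc}_Z(h):=\operatorname{osc}_Z(h,h).$$

**Proposition 3 (Traces of a random walk).** *For every connected weighted graph there are numbers $m_Z\ge0$, $Z\subset\mathcal X$, such that for all $f\le g$ and all $h$,*
$$\|f,g\|_w^2\le\sum_Z m_Z\operatorname{osc}_Z(f,g)^2,\qquad \sum_Z m_Z\operatorname{osc}_Z(h)^2\le C\log n\,\|h\|_w^2 .$$

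In particular, the effective conductance between any two disjoint sets is within a factor $O(\log n)$ of the total weight of the sets $Z$ that meet both. The sets $Z$ are the traces of a stationary random walk on time windows of all dyadic lengths. Appendix A.5 gives the proof.

**Proposition 4 (From a sum of squares to agents).** *Let $\|\cdot\|$ be a Euclidean test norm. Let $b_1,\dots,b_m$ be symmetric nonnegative functions on pairs of distinct points, and put $S(f,g):=\big(\sum_j\rho_{b_j}(f,g)^2\big)^{1/2}$. Suppose that $\|f,g\|\le S(f,g)$ for all $f\le g$, and that $S(h,h)\le\beta\|h\|$ for all $h$. Then, for every $N\ge Cn\log n$, some $N$ metric costs satisfy (1) with $K=C\beta$.*

The proof is in Appendix A.6. To obtain Theorem 2, apply Proposition 4 to the functions $b_Z(x,y)=\sqrt{m_Z}\,\mathbf 1_{x,y\in Z}$. Each agent can be pictured as a transit company whose lines are random-walk traces, each with a random flat fare. This is an existence result, and we make no claim about the time needed to compute the costs.

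## 5 Other Kernels

**The line.** Let $\mathcal X\subset\mathbb R$, and join consecutive points $x,y$ with weight $1/|x-y|$. The squared MMD is $\int(F_\mu-F_\nu)^2$, where $F_\mu,F_\nu$ are the distribution functions. This is half the energy distance. The next result, proved in Appendix A.7, shows that Theorem 1 needs $d\ge2$.

**Proposition 5 (Energy distance).** *For every $n$-point subset of $\mathbb R$ and every $N\ge Cn\log n$, we have $D_N\le C$.*

**General kernels.** The following two statements hold for every MMD. They are proved in Appendix A.8.

**Proposition 6 (Limits for every MMD).** *Let $\|\cdot\|$ be a Euclidean test norm, and suppose that $N$ costs satisfy (1). Then:*

1. *$n\le CK^2N\log n$.*
2. *Some weighted graph satisfies $\|h\|\le\|h\|_w\le10K\sqrt{\log n}\,\|h\|$ for all $h$.*

By the first statement, distortion $O(\sqrt{\log n})$ requires $\Omega(n/\log^2n)$ agents. By the second statement and Theorem 2, a sequence of MMDs is within a polylogarithmic factor of EOT if and only if it is within a polylogarithmic factor of Green-kernel MMDs.

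**Smoother kernels.** On the grid, consider the Sobolev test norm $\langle h,\Delta^sh\rangle^{1/2}$. Beyond $s=1$ the distortion becomes polynomial, as we show in Appendix A.9.

**Proposition 7 (Higher smoothness).** *For $s>1$, up to constants depending on $d$ and $s$,*
$$L^{s-1}\lesssim D\lesssim L^{s-1}\sqrt{\log L}.$$

# Supplementary material

## A Proofs

### A.1 Notations

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In A.4 these may depend on $d$, and in A.9 on $d$ and $s$. We write $|h|$ for the standard Euclidean norm on $\mathbb R^{\mathcal X}$.

For a Euclidean test norm, $H$ denotes $\mathbb R^{\mathcal X}$ modulo constants, with inner product $(\cdot,\cdot)$. The vector $e_{xy}\in H$ is defined by $(e_{xy},h)=h(x)-h(y)$. For a centred Gaussian vector $\varphi$ in $H$, put
$$s_a(\varphi):=\max_{x\neq y}a(x,y)\big(\mathbb E(\varphi(x)-\varphi(y))^2\big)^{1/2}.$$
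Since $\rho_a(\varphi)$ is a maximum of at most $n^2$ centred Gaussian variables, one of which is zero,
$$s_a(\varphi)/\sqrt{2\pi}\le\mathbb E\rho_a(\varphi)\le2\sqrt{\log n}\;s_a(\varphi). \tag{3}$$

If $h$ attains $\|f,g\|_w$, then varying one value of $h$ shows that
$$\Delta h(x)>0\Rightarrow h(x)=f(x),\qquad \Delta h(x)<0\Rightarrow h(x)=g(x). \tag{4}$$

### A.2 Proof of Proposition 1

Assume (1) and let $x\neq y$. If $c_i(x,y)\le0$, giving all the mass to agent $i$ shows that $\mathrm{EOT}(\delta_x,\delta_y)\le0$, a contradiction. If $c_i(x,x)<0$, the same argument applies to the pair $((1-\varepsilon)\delta_x+\varepsilon\delta_y,\ \delta_x)$ for small $\varepsilon>0$. If $c_i(x,x)>0$ for all $i$, then $\mathrm{EOT}(\delta_x,\delta_x)>0$, again a contradiction. This proves the first assertion.

Strong duality [1, Theorem 1] states that $\mathrm{EOT}_{\mathbf c}(\mu,\nu)$ is the supremum of $\langle f,\mu\rangle-\langle g,\nu\rangle$ over the pairs $(f,g)$ for which some probability vector $\lambda$ satisfies $f(x)-g(y)\le\lambda_ic_i(x,y)$ for all $i,x,y$. For costs with the two stated properties, these pairs form the set
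$$\mathcal F_{\mathbf c}=\Big\{(f,g):f\le g,\ \sum_i\rho_{1/c_i}(f,g)\le1\Big\}.$$
The IPM is the supremum of the same functional over $\mathcal F=\{(f,g):f\le g,\ \|f,g\|\le1\}$.

Both sets are closed and convex. Both are stable under lowering $f$, raising $g$, and adding a common constant. Hence a nonzero linear functional that is bounded above on either set is a positive multiple of $\langle f,\mu\rangle-\langle g,\nu\rangle$ for some probability measures $\mu,\nu$.

By separation, (1) is equivalent to $K^{-1}\mathcal F\subset\mathcal F_{\mathbf c}\subset\mathcal F$. This is (2), by homogeneity and because $\rho_a(f,g)\le\rho_a(h)$ whenever $f\le h\le g$. ∎

### A.3 Proof of Proposition 2

*3 implies 2.* Given $f\le g$, put $\lambda_i=\rho_{1/d_i}(f,g)$ and $\delta=\min_i\lambda_id_i$. Condition 3 gives $\lambda_id_i(x,y)+\lambda_jd_j(y,z)\ge\delta(x,z)$, so $\delta$ is a pseudometric. The function $h(x)=\min_y(g(y)+\delta(x,y))$ lies between $f$ and $g$ and satisfies $\rho_{1/d_i}(h)\le\lambda_i$. Thus (2) holds with $K=1$.

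*2 implies 3.* We have $\mathrm{EOT}(\delta_x,\delta_z)=(\sum_i1/d_i(x,z))^{-1}$. So some $h$ satisfies $h(x)-h(z)=1$ and $\sum_i\rho_{1/d_i}(h)\le\sum_i1/d_i(x,z)$. This forces $\rho_{1/d_i}(h)=1/d_i(x,z)$ for every $i$. Now bound $h(x)-h(y)$ using $d_i$, and $h(y)-h(z)$ using $d_j$.

*1 is equivalent to 2.* Every IPM satisfies the triangle inequality. Conversely, assume condition 1, and extend $E=\mathrm{EOT}_{\mathbf c}$ homogeneously to pairs of nonnegative measures of equal mass. This function is continuous and subadditive, and it vanishes on the diagonal. Hence $E(\mu+\eta,\nu+\eta)\le E(\mu,\nu)$ for $\eta\ge0$.

The triangle inequality along the measures $((k-j)\mu+j\nu+\eta)/k$, $0\le j\le k$, gives
$$E(\mu+\eta/k,\nu+\eta/k)\le E(\mu+\eta,\nu+\eta).$$
Letting $k\to\infty$ shows that $E$ depends only on $\mu-\nu$, and it is a norm of this difference. By the separation argument of A.2, its dual ball is $\{h:(h,h)\in\mathcal F_{\mathbf c}\}$. This is condition 2. ∎

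### A.4 Proof of Theorem 1

Let $\mathbf c$ satisfy (1). Distances on the grid are measured in the sup norm. Since $K\ge1$, we may assume that $L$ is large.

**Threshold graphs.** For an agent $i$ and $t>0$, let $G_{i,t}$ be the graph of the pairs $\{x,y\}$ with $\max(1/c_i(x,y),1/c_i(y,x))>t$. Define a finite measure $\eta$ on graphs with at least one edge by
$$\eta(\mathcal A):=\sum_i\int_0^\infty\mathbf 1[G_{i,t}\in\mathcal A]\,dt .$$
For disjoint sets $A,B$, apply the first inequality of (2) to $(\mathbf 1_A,1-\mathbf 1_B)$. Apply the second inequality to $h$ and to $-h$. We obtain
$$\eta\{G\text{ has an edge between }A\text{ and }B\}\ge\|\mathbf 1_A,1-\mathbf 1_B\|_w, \tag{5}$$
$$\eta\{G\text{ has an edge }\{x,y\}\text{ with }|h(x)-h(y)|\ge1\}\le2K\|h\|_w. \tag{6}$$

**Parameters.** For an integer $J$, set
$$q=2^J,\qquad \ell=(2q^2)^d,\qquad M=\ell^d,\qquad \mathcal R=\{2^jq:2\le j\le J+1\}.$$
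Take the largest $J$ with $\ell^2\le L$, so that $J\gtrsim\log n$. Let $\mathcal X_0=\{0,\dots,\ell^2-1\}^d$. The set $\mathcal R$ has $J$ elements, and each $r\in\mathcal R$ satisfies $r^d\le\ell$. We may assume that $K\le\sqrt J$, since otherwise there is nothing to prove.

Put $\kappa=1/J$ if $d=2$, and $\kappa=1$ if $d\ge3$. We use two standard facts.

- **(a)** The effective resistance between any two vertices of a cube of side $r$ is $O(\log r)$ for $d=2$ and $O(1)$ for $d\ge3$ [20, Chapter 2]. So for $r\in\mathcal R$, a function that takes the values $0$ and $1$ in such a cube has energy $\gtrsim\kappa$ inside it.
- **(b)** For every $x$ there is a function $u_x$ that equals $1$ at $x$, vanishes at distance at least $q$ from $x$, and satisfies $\|u_x\|_w^2\lesssim\kappa$. For $d\ge3$, take $\mathbf 1_{\{x\}}$. For $d=2$, take $u_x(y)=\big(1-\log(1+|y-x|_\infty)/\log(1+q)\big)_+$.

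For a graph $G$, let $V(G)$ be the set of points of $\mathcal X_0$ that have a $G$-neighbour at distance at least $q$. Put $v(G)=|V(G)|/|\mathcal X_0|$.

**Step 1: spikes.** We claim that for every integer $k\ge1$,
$$\int\min(1,k\,v(G))\,d\eta(G)\lesssim K\sqrt{k\kappa}. \tag{7}$$
Take independent uniform points $x_1,\dots,x_k\in\mathcal X_0$ and independent uniform signs $\varepsilon_j$. The function $h=\sum_j\varepsilon_ju_{x_j}$ satisfies $\mathbb E\|h\|_w^2\lesssim k\kappa$.

Fix $G$. With probability $\gtrsim\min(1,kv(G))$, some $x_j$ has a $G$-neighbour $y$ at distance at least $q$. Condition on the points. Then $h(x_j)-h(y)$ equals $\varepsilon_j$ plus a term independent of $\varepsilon_j$, so its absolute value is at least $1$ with probability at least $1/2$. Averaging (6) proves (7).

**Step 2: interlaced lattices.** Fix $r\in\mathcal R$. Tile $\mathcal X_0$ by aligned cubes of side $r\ell$, and let $Q$ be a uniformly chosen tile. Independently, choose two independent uniform vectors $\alpha,\alpha'\in\{0,\dots,r-1\}^d$. Put
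$$A=Q\cap(\alpha+r\mathbb Z^d),\qquad B=Q\cap(\alpha'+r\mathbb Z^d).$$
Let $p_r(G)$ be the probability that $G$ has an edge between $A$ and $B$ whose length is in $[q,\ell]$. We claim that
$$\int p_r(G)\,d\eta(G)\gtrsim\sqrt{M\kappa}. \tag{8}$$

Since $r\ge4q$, with probability at least $1/2$ the number $\alpha_1-\alpha'_1$ is at distance at least $q$ from $r\mathbb Z$. On this event, $A$ and $B$ are at distance at least $q$. Each of the $M$ aligned cubes of side $r$ in $Q$ contains a point of $A$ and a point of $B$. By (a) and (5), the graphs with an edge between $A$ and $B$ have measure $\gtrsim\sqrt{M\kappa}$.

It remains to discard the edges longer than $\ell$. Let $o$ be the lowest corner of $Q$. For $1\le e\le d$, put
$$h_e(x)=\ell^{-1}\min\big\{(x_e-o_e)_+,\ (r\ell-\operatorname{dist}(x,Q))_+\big\}.$$
This function is $1/\ell$-Lipschitz and is supported within distance $r\ell$ of $Q$. Hence $\|h_e\|_w^2\lesssim(r\ell)^d/\ell^2\le M/\ell$.

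On $Q$ we have $h_e(x)=(x_e-o_e)/\ell$. So some $h_e$ varies by at least $1$ along any edge inside $Q$ that is longer than $\ell$. By (6), the graphs containing such an edge have measure $\lesssim K\sqrt{M/\ell}$. This is $o(\sqrt{M\kappa})$ as $L\to\infty$, because $K^2\le J$, $\kappa\ge1/J$ and $\ell\ge4^J$. Subtracting and averaging proves (8).

**Step 3: summing over the spacings.** We claim that every graph $G$ satisfies
$$\sum_{r\in\mathcal R}p_r(G)\lesssim M\,v(G). \tag{9}$$
Tile $\mathcal X_0$ by aligned cubes $R$ of side $\ell$. Let $V_R$ be the set of points of $V(G)$ within distance $\ell$ of $R$. Then $\sum_R|V_R|\le3^d|V(G)|$.

Suppose that $\{x,y\}$ is an edge with $x\in A$, $y\in B$ and length in $[q,\ell]$. Let $R$ be the tile containing $x$. Then $R\subset Q$, the lattice $\alpha+r\mathbb Z^d$ meets $V_R$, and the lattice $\alpha'+r\mathbb Z^d$ meets $V_R$. For fixed $R$ these three events are independent. Therefore
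$$p_r(G)\le\frac{M}{|\mathcal X_0|}\sum_R r^d\min\Big(1,\frac{|V_R|}{r^d}\Big)^2 .$$
For every $m\ge0$ we have $\sum_{r\in\mathcal R}r^d\min(1,m/r^d)^2\le4m$, by summing a geometric series on each side of $r^d=m$. This proves (9).

**Step 4: conclusion.** The sum in (9) is also at most $J$. With $k=\lceil M/J\rceil\le 2M/J$, it is therefore $\lesssim J\min(1,kv(G))$. By (8) and (7),
$$J\sqrt{M\kappa}\lesssim\int\sum_{r\in\mathcal R}p_r\,d\eta\lesssim JK\sqrt{M\kappa/J}.$$
Hence $K\gtrsim\sqrt J\gtrsim\sqrt{\log n}$. ∎

### A.5 Proof of Proposition 3

Let $\deg x=\sum_yw(x,y)$ and $W=\sum_x\deg x$. Let $X_0,\dots,X_M$ be the reversible random walk with transitions $P(x,y)=w(x,y)/\deg x$, started from its stationary law $\deg x/W$. We shall let $M\to\infty$. The terms $O(1)$ and $o(1)$ refer to this limit, with the graph and the functions fixed.

Measure time by the resistance crossed:
$$\theta_t:=\sum_{s<t}\frac1{w(X_s,X_{s+1})}.$$
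Let $w_{\min}$ and $w_{\max}$ be the smallest and largest positive weights. Let $\mathcal T$ be the set of numbers $2^j$, $j\in\mathbb Z$, in $[1/w_{\max},\,2M/w_{\min}]$. For $T\in\mathcal T$ and integers $k\ge0$, define the windows and their traces by
$$I_{T,k}:=\{0\le t\le M:kT\le\theta_t<(k+2)T\},\qquad Z_{T,k}:=\{X_t:t\in I_{T,k}\}.$$
For $|Z|\ge2$, put
$$m_Z^{(M)}:=\frac WM\,\mathbb E\,\#\{(T,k):Z_{T,k}=Z\}.$$
Smaller sets receive weight zero.

**Lemma 1.** *For all $f\le g$, we have $\sum_Zm_Z^{(M)}\operatorname{osc}_Z(f,g)^2\ge\|f,g\|_w^2-o(1)$.*

*Proof.* Let $h$ attain $\|f,g\|_w$, and write $h_t=h(X_t)$. Define an adapted process by $z_0=h_0$ and
$$z_t=\begin{cases}\max(z_{t-1},h_t)&\text{if }\Delta h(X_t)>0,\\ \min(z_{t-1},h_t)&\text{if }\Delta h(X_t)<0,\\ z_{t-1}&\text{otherwise.}\end{cases}$$
Then $z_t\,\Delta h(X_t)\ge h_t\,\Delta h(X_t)$. The conditional expectation of $h_t-h_{t+1}$ given $X_0,\dots,X_t$ is $\Delta h(X_t)/\deg X_t$. So
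$$\mathbb E\,z_t(h_t-h_{t+1})\ge\mathbb E\,\frac{h_t\,\Delta h(X_t)}{\deg X_t}=\frac{\|h\|_w^2}W .$$
We have $|z_t|\le\max|h|$, and $z_t=h_t$ whenever $z_t\ne z_{t-1}$. Summation by parts gives
$$\sum_{t<M}z_t(h_t-h_{t+1})=\sum_{t=1}^Mz_t(z_t-z_{t-1})+O(1)=\frac12\sum_{t=1}^M(z_t-z_{t-1})^2+O(1).$$
Consequently,
$$\mathbb E\sum_{t=1}^M(z_t-z_{t-1})^2\ge\frac{2M}W\|f,g\|_w^2-O(1). \tag{10}$$

Group the nonzero increments of $z$ into maximal runs of equal sign, and let $\tau_1<\tau_2<\cdots$ be the final times of these runs. By (4), $z_{\tau_j}=f(X_{\tau_j})$ after an increasing run, and $z_{\tau_j}=g(X_{\tau_j})$ after a decreasing run. The first run contributes $O(1)$ to the sum in (10). For $j\ge2$, run $j$ contributes at most
$$(z_{\tau_j}-z_{\tau_{j-1}})^2\le\operatorname{osc}_{\{X_{\tau_{j-1}},X_{\tau_j}\}}(f,g)^2 .$$

Assign run $j$ to the pair $(T,k)$ given by $T/2<\theta_{\tau_j}-\theta_{\tau_{j-1}}\le T$ and $k=\lfloor\theta_{\tau_{j-1}}/T\rfloor$. Then $T\in\mathcal T$ and $\tau_{j-1},\tau_j\in I_{T,k}$. The values $\theta_{\tau_{j-1}}$ of the runs assigned to $(T,k)$ lie in $[kT,(k+1)T)$ and are more than $T/2$ apart. So there are at most two such runs.

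The sum in (10) is therefore at most $2\sum_{T,k}\operatorname{osc}_{Z_{T,k}}(f,g)^2+O(1)$. Multiplying by $W/(2M)$ proves the lemma. ∎

**Lemma 2.** *Let $\omega(x,y)=-\omega(y,x)$, and put $Y_t=\sum_{s<t}\omega(X_s,X_{s+1})$. For every $T$,*
$$\frac WM\,\mathbb E\sum_k\max_{s,t\in I_{T,k}}(Y_s-Y_t)^2\lesssim\mathcal E(\omega):=\sum_{\{x,y\}}w(x,y)\,\omega(x,y)^2 ,$$
*where empty windows contribute zero.*

*Proof.* Put $b(x)=\sum_yP(x,y)\omega(x,y)$, and
$$F_t=\sum_{s<t}\big(\omega(X_s,X_{s+1})-b(X_s)\big),\qquad \widehat F_t=\sum_{t\le s<M}\big(\omega(X_{s+1},X_s)-b(X_{s+1})\big).$$
Comparing increments shows that $2Y_t-F_t-\widehat F_t+b(X_t)$ does not depend on $t$. It suffices to bound the oscillations of $F$, $\widehat F$ and $b(X)$ separately. Note that
$$\mathbb E\,b(X_0)^2\le\mathbb E\,\omega(X_0,X_1)^2=2\mathcal E(\omega)/W .$$

The process $F$ is a martingale with $\mathbb EF_M^2\le2M\mathcal E(\omega)/W$. The times $\sigma_k=\min(\{t:\theta_t\ge kT\}\cup\{M\})$ are stopping times, and $I_{T,k}\subset[\sigma_k,\sigma_{k+2}]$. By Doob's inequality and the orthogonality of increments, the expected sum of the squared oscillations of $F$ is at most
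$$16\sum_k\mathbb E(F_{\sigma_{k+2}}-F_{\sigma_k})^2\le32\,\mathbb EF_M^2 .$$

The process $\widehat F_{M-t}$ is the corresponding martingale of the reversed walk. That walk has the same law, and its clock is $\theta_M-\theta_{M-t}$. Each nonempty window $I_{T,k}$ is contained in
$$\{t:k'T\le\theta_M-\theta_t<(k'+3)T\},\qquad k'=\lfloor\theta_M/T\rfloor-k-2 .$$
The map $k\mapsto k'$ is injective. So the same estimate, applied to the reversed walk with windows of length $3T$, handles $\widehat F$.

Finally, each time belongs to at most two windows. The squared oscillations of $b(X)$ thus sum to at most $8\sum_{t\le M}b(X_t)^2$. ∎

**Lemma 3.** *For all $h$, we have $\sum_Zm_Z^{(M)}\operatorname{osc}_Z(h)^2\lesssim\log n\,\|h\|_w^2+o(1)$.*

*Proof.* After subtracting a constant, write $h=\sum_j\alpha_j\phi_j$. Here the $\phi_j$ are orthonormal eigenvectors of the symmetric matrix $\Delta$, with eigenvalues $\lambda_j>0$. Thus $\|h\|_w^2=\sum_j\lambda_j\alpha_j^2$.

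For each $T$, split $h=h_T^-+h_T^0+h_T^+$ according to whether $\lambda_jT$ is smaller than $n^{-3}$, in $[n^{-3},n^2]$, or larger than $n^2$. Write
$$\Sigma_T(u):=\frac WM\,\mathbb E\sum_k\operatorname{osc}_{Z_{T,k}}(u)^2 .$$
The quantity to be bounded is at most $3\sum_T\big(\Sigma_T(h_T^-)+\Sigma_T(h_T^0)+\Sigma_T(h_T^+)\big)$.

*Middle frequencies.* Lemma 2, with $\omega(x,y)=h_T^0(y)-h_T^0(x)$, gives $\Sigma_T(h_T^0)\lesssim\|h_T^0\|_w^2$. Each eigenvalue is in the middle range for at most $5\log_2n+1$ values of $T$. The total is $\lesssim\log n\,\|h\|_w^2$.

*High frequencies.* At most $\theta_M/T+1$ windows of scale $T$ are nonempty, and $\mathbb E\theta_M\le Mn^2/W$. Hence $\Sigma_T(h_T^+)\le4(n^2/T+W/M)\,|h_T^+|^2$. Since $|\mathcal T|=O(\log M)$, the total is at most
$$4\sum_j\alpha_j^2\sum_{T:\ n^2/T<\lambda_j}\frac{n^2}T+o(1)\le8\|h\|_w^2+o(1).$$

*Low frequencies.* Every function $u$ satisfies
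$$w(x,y)\,|u(x)-u(y)|\le\sqrt n\,|\Delta u| . \tag{11}$$
To see this, suppose that $u(x)>u(y)$, and sum $\Delta u$ over the set $\{u\ge u(x)\}$. The result is a sum of nonnegative terms, one for each edge leaving this set, and one of them is the left side of (11). Cauchy–Schwarz then gives (11).

A step inside a window of scale $T$ uses an edge with $w>1/(2T)$. We may therefore apply Lemma 2 to
$$\omega(x,y)=\big(h_T^-(y)-h_T^-(x)\big)\,\mathbf 1[w(x,y)>1/(2T)].$$
There are at most $n^2/2$ edges, so (11) gives $\mathcal E(\omega)\le n^3T\,|\Delta h_T^-|^2$. Up to a constant, the total is at most
$$\sum_j\lambda_j\alpha_j^2\sum_{T:\ n^3T\lambda_j<1}n^3T\lambda_j\le2\|h\|_w^2 .$$
This proves the lemma. ∎

Applying Lemma 3 to the indicators of single points shows that each $m_Z^{(M)}$ stays bounded as $M\to\infty$. Let $(m_Z)$ be the limit along a subsequence. Lemmas 1 and 3 give the two inequalities of Proposition 3. ∎

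### A.6 Proof of Proposition 4

The hypotheses imply that $\beta\ge1$.

**A random agent.** Let $E_1,\dots,E_m$ be independent exponential variables of mean 1, and put $a=\max_jb_j/\sqrt{E_j}$. Then $\rho_a=\max_j\rho_{b_j}/\sqrt{E_j}$. So $\rho_a(f,g)$ has the law of $S(f,g)/\sqrt{E_1}$, and its mean is $\sqrt\pi\,S(f,g)$.

Apply (3) to a standard Gaussian vector $\varphi$ in $H$, independent of $a$. This gives
$$\mathbb E\max_{x\ne y}a(x,y)\|e_{xy}\|\le\sqrt{2\pi}\,\mathbb E\rho_a(\varphi)\le\pi\sqrt2\,\beta\sqrt n .$$
Put $\sigma=45\beta\sqrt n$. Replace $a$ by $0$ whenever this maximum exceeds $\sigma$, which has probability at most $1/10$. After this change, $\|a(x,y)e_{xy}\|\le\sigma$ always, and
$$\mathbb P\big(\rho_a(f,g)\ge S(f,g)\big)\ge\tfrac12,\qquad\quad \mathbb P\big(\rho_a(h)\ge s\big)\le\beta^2\|h\|^2/s^2\quad(s>0). \tag{12}$$
Let $a_1,\dots,a_N$ be independent copies of $a$, and write $\rho_i=\rho_{a_i}$.

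**Lower estimate.** Consider the events $\{a:\rho_a(f,g)\ge1\}$, indexed by $(f,g)$. On a sample of $k$ agents, membership is determined by the signs of at most $kn^2$ affine functions of $(f,g)\in\mathbb R^{2n}$. The growth function of this class therefore satisfies $\Pi(k)\le(Ckn)^{2n}$.

By [17], the probability that some empirical frequency differs from its mean by more than $1/4$ is at most $4\Pi(2N)e^{-N/128}$. This is less than $1/2$ when $N\ge Cn\log n$ with $C$ large. Apply this to the pairs with $S(f,g)=1$, and use (12) and homogeneity. With probability greater than $1/2$,
$$\frac1N\sum_i\rho_i(f,g)\ge\frac14S(f,g)\qquad\text{for all }f\le g. \tag{13}$$

**Upper estimate.** Fix $s=2^j\beta\le\sigma$ with $j\ge0$, and put $t=N\beta^2/s^2$. Given $h$ with $\|h\|=1$, let $I=\{i:\rho_i(h)\ge s\}$. For each $i\in I$, choose a vector $v_i=a_i(x,y)e_{xy}$ with $(v_i,h)\ge s$.

Start from $u=0$. As long as some $i\in I$ has $(v_i,u)<\sigma^2$, add $v_i$ to $u$. After $k$ steps we have $ks\le\|u\|\le\sigma\sqrt{3k}$. The process therefore stops after at most $k_0=3\sigma^2/s^2$ steps. At that point,
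$$\|u\|\le3\sigma^2/s,\qquad\quad \rho_i(u)\ge\sigma^2\quad\text{for all }i\in I .$$

The vector $u$ is described by a list of at most $k_0$ triples $(i,x,y)$. We have $3\le k_0=6075\,nt/N$. So for $N\ge Cn\log n$ with $C$ large, $k_0\le t$, and the number of possible lists is at most $(2Nn^2)^{k_0}\le2^t$.

Fix a list and condition on the agents that it names. If the resulting vector satisfies $\|u\|\le3\sigma^2/s$, then by (12) each other agent has $\rho_i(u)\ge\sigma^2$ with probability at most $9t/N$. These events are independent. By Chernoff's bound, the probability that at least $54t$ of them occur is at most $2^{-54t}$.

Take a union bound over the lists and over $s$. The values of $t$ are at least $3$ and form a geometric sequence of ratio $4$, so $\sum_s2^{-53t}<1/2$. With probability greater than $1/2$, we thus have $|I|\le55N\beta^2/s^2$ for all unit $h$ and all $s$. Since $\rho_i(h)\le\sigma$, it follows that
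$$\frac1N\sum_i\rho_i(h)\le\beta+\sum_ss\cdot\frac{55\beta^2}{s^2}\le111\beta\qquad\text{whenever }\|h\|=1. \tag{14}$$

**Metric costs.** Fix agents satisfying (13) and (14). Replace $a_i(x,y)$ by $\max(a_i(x,y),1/\|e_{xy}\|)$, which increases $\rho_i(h)$ by at most $\|h\|$. Let $d_i$ be the shortest-path metric for the edge lengths $1/a_i$. Then $\rho_{1/d_i}(h)=\rho_{a_i}(h)$ and $\rho_{1/d_i}(f,g)\ge\rho_{a_i}(f,g)$. The costs $c_i=(N/4)\,d_i$ satisfy (2) with $K=448\beta$. ∎

### A.7 Proof of Proposition 5

Let $I$ be the convex hull of $\mathcal X$. For $z\in I$, put $b_z(x,y)=1/(|x-z|+|y-z|)$. Extend each function $h$ on $\mathcal X$ affinely between consecutive points and by constants outside $I$. Then
$$\|h\|_w^2=\int (h')^2,\qquad \Delta h(x)=h'(x^-)-h'(x^+).$$

The smallest interval containing $x,y,z$ has length at most $|x-z|+|y-z|$. So $\rho_{b_z}(h)$ is at most the uncentred Hardy–Littlewood maximal function of $h'$ at $z$. The $L^2$ maximal inequality gives $\int_I\rho_{b_z}(h)^2\,dz\lesssim\|h\|_w^2$.

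Now let $h$ attain $\|f,g\|_w$, and let $z\in I\setminus\mathcal X$ have $h'(z)=s>0$. Let $[y,x]$ be the largest interval containing $z$ on which $h'\ge s$ almost everywhere. Its endpoints are in $\mathcal X$, and $\Delta h(y)<0<\Delta h(x)$. By (4),
$$\rho_{b_z}(f,g)\ge\frac{f(x)-g(y)}{x-y}=\frac{h(x)-h(y)}{x-y}\ge s .$$
The case $h'(z)<0$ follows by reflecting the line. Hence $\int_I\rho_{b_z}(f,g)^2\,dz\ge\|f,g\|_w^2$.

Cut $I$ into finitely many intervals $I_j$, on each of which every function $z\mapsto b_z(x,y)$ varies by a factor of at most 2. Proposition 4 applies to the functions $|I_j|^{1/2}\sup_{z\in I_j}b_z$, with an absolute constant $\beta$. ∎

### A.8 Proof of Proposition 6

Write $a_i=1/c_i$ and $\rho_i=\rho_{a_i}$. A centred Gaussian vector $\varphi$ satisfies $\mathbb E\|\varphi\|^4\le3(\mathbb E\|\varphi\|^2)^2$. Hölder's inequality then gives $\mathbb E\|\varphi\|^2\le3(\mathbb E\|\varphi\|)^2$. By (2) and (3),
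$$\big(\mathbb E\|\varphi\|^2\big)^{1/2}\le\sqrt{12\log n}\,\sum_is_{a_i}(\varphi),\qquad \sum_is_{a_i}(\varphi)\le\sqrt{2\pi}\,K\big(\mathbb E\|\varphi\|^2\big)^{1/2}. \tag{15}$$

*Statement 1.* Let $v_i$ be the longest of the vectors $a_i(x,y)e_{xy}$. For a standard Gaussian vector, (15) gives $\sqrt{n-1}\le\sqrt{12\log n}\,\sum_i\|v_i\|$.

Take independent uniform signs $\varepsilon_i$, and put $h=\sum_i\varepsilon_iv_i/\|v_i\|$. Then $\mathbb E\|h\|\le\sqrt N$, while $\mathbb E\rho_i(h)\ge\frac12\mathbb E|(v_i,h)|\ge\frac12\|v_i\|$. By (2), $\sum_i\|v_i\|\le2K\sqrt N$. The statement follows.

*Statement 2.* Let $\Lambda=100K^2\log n$. Let $\mathcal C$ be the convex cone generated by the operators $e_{xy}\otimes e_{xy}$ on $H$. It suffices to find $Q\in\mathcal C$ with $\mathrm{Id}\prec Q\prec\Lambda\,\mathrm{Id}$, since the coefficients of $Q$ are then the required weights.

Suppose that there is no such $Q$. By separation, there are positive semidefinite operators $P,P'$, not both zero, such that
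$$\operatorname{tr}P(Q-\mathrm{Id})+\operatorname{tr}P'(\Lambda\,\mathrm{Id}-Q)\le0\qquad\text{for all }Q\in\mathcal C .$$
It follows that $\Lambda\operatorname{tr}P'\le\operatorname{tr}P$, and that $(Pe_{xy},e_{xy})\le(P'e_{xy},e_{xy})$ for all $x,y$.

Let $\varphi,\varphi'$ be centred Gaussian vectors with covariances $P,P'$. Then $s_{a_i}(\varphi)\le s_{a_i}(\varphi')$ for all $i$. So (15) gives $\operatorname{tr}P\le24\pi K^2\log n\,\operatorname{tr}P'$. Since $24\pi<100$, both traces vanish, a contradiction. ∎

### A.9 Proof of Proposition 7

The nonzero eigenvalues of $\Delta$ lie in $[4/L^2,\,4d]$. So the test norm is within a factor $O(L^{s-1})$ of a multiple of $\|\cdot\|_w$, and Theorem 2 gives the upper bound.

For the lower bound, assume that $L$ is large. The function $h(x)=\cos(\pi(x_1+\frac12)/L)$ is an eigenvector of $\Delta$ with eigenvalue at most $\pi^2/L^2$. Hence $\|h\|\lesssim L^{-s}\sqrt n$.

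Let $u(x)=1/L$ when $x_1$ is even and $L/4\le x_1\le3L/4$, and let $u(x)=0$ otherwise. Then $|u(x)-u(y)|\le|h(x)-h(y)|$ for all $x,y$. So $\rho_a(u)\le\rho_a(h)+\rho_a(-h)$ for every $a$, and (2) gives $\|u\|\le2K\|h\|$.

On the other hand, $\langle u,\Delta u\rangle\ge|u|^2\gtrsim n/L^2$. Jensen's inequality for the spectral measure of $u$ gives $\|u\|^2=\langle u,\Delta^su\rangle\ge|u|^2$. Therefore $K\gtrsim L^{s-1}$. ∎
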